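\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Online Learning with Composite Losses:\\ Every Regular Rate Occurs, and Hardness is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite online learning problems are customarily sorted into \emph{easy} problems, with minimax regret $\widetilde\Theta(\sqrt T)$, and \emph{hard} problems, with minimax regret $\widetilde\Theta(T^{2/3})$. We show that no such classification exists for composite loss functions whose value assignments come from a known finite set. For every growth rate $r$ that is polynomially below $T^{2/3}$ and satisfies a mild regularity condition, we construct a finite bandit game with one round of memory and minimax regret $\Theta(r(T))$. Examples include $\log^* T$, $\log T$, $T^{1/\pi}$, $\sqrt T\log\log T$ and $T^{0.55}$. The same holds with full feedback, with counterfactual feedback below $\sqrt T$, and with partial monitoring below $T$. In each model we determine the set of regret exponents exactly. We also prove that no algorithm can tell whether a finite composite bandit game is easy or hard, even if the game has two arms and is promised to be one or the other.
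\end{abstract}

\section{Introduction}

An online learning problem is a game of $T$ rounds between a randomized player and an adversary. Before play begins, the adversary fixes loss functions $f_t:\Xcal^t\to[0,1]$, where $\Xcal$ is a finite set of actions. On round $t$ the player picks $X_t\in\Xcal$ and suffers $f_t(X_{1:t})$. The adversary has \emph{memory} $m$ if each $f_t$ depends only on the last $m+1$ actions.

What the player sees depends on the feedback model. With \emph{bandit feedback} he sees his own loss. With \emph{full feedback} he sees $f_t(X_{1:t-1},x)$ for every action $x$. With \emph{counterfactual feedback} he sees the whole function $f_t$. His performance is measured by the policy regret of \citet{ADT},
\[
R~=~\sum_{t=1}^T f_t(X_{1:t})-\min_{x\in\Xcal}\sum_{t=1}^T f_t(x,\ldots,x)~.
\]
The \emph{minimax regret} $R^*(T)$ is the smallest value of $\E[R]$ that he can guarantee against all loss sequences that the problem allows.

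\paragraph{Easy and hard online learning problems.}
Following \citet{Antos}, a problem is \emph{easy} if $R^*(T)=\widetilde\Theta(\sqrt T)$ and \emph{hard} if $R^*(T)=\widetilde\Theta(T^{2/3})$. These names rest on a classification theorem. Every finite partial monitoring game is easy, is hard, or has zero or linear regret, and a finite linear-algebraic test determines which \citep{Bartok,LS}.

The same two rates appear when the adversary has memory. Prediction with expert advice and switching costs is easy \citep{KV}, while the multi-armed bandit with switching costs is hard \citep{CDS,DDKPa}. With switching costs, every observable feedback graph is either easy or hard, according to a simple combinatorial test \citep{Graphs}.

\citet{DDKPb} introduced a broad family of problems with memory. Their adversary chooses functions $\ell_t:\Xcal\to[0,1]$, and a known \emph{combining function} $g$ produces the \emph{composite loss}
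\begin{equation}\label{eq:composite}
f_t(x_{1:t})~=~g\big(\ell_{t-m}(x_{t-m}),\ldots,\ell_t(x_t)\big)~,
\end{equation}
where $\ell_t\equiv0$ for $t\le0$. They proved that, with bandit feedback, the minimum is hard and linear functions are easy, and they outlined the same hardness argument for the maximum. (\citet{Anon} later extended the linear case.) They suggested that the class of hard problems may be rich, and asked for a characterization of the hard combining functions.

\paragraph{Finite composite games.}
We ask whether composite losses obey a classification theorem like that of partial monitoring. As in partial monitoring, the adversary's options are part of the description of the game. A \emph{finite composite game} consists of $\Xcal$, $m$, $g$, and a finite set $\Lcal$ from which each $\ell_t$ is chosen. All the values involved are rational, so the game is a finite table that does not depend on $T$. We also consider a fourth feedback model, \emph{signal feedback}, in which the player sees only a second known function of the arguments of $g$ in Eq.~(\ref{eq:composite}).

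There is a convenient way to specify such a game. Let the adversary choose an \emph{outcome} from a finite set on each round, and let the loss be any rational-valued function of the last $m+1$ action--outcome pairs. Assigning a distinct value in $(0,1]$ to each pair, and rescaling the loss to $[0,1]$, puts it in the form of Eq.~(\ref{eq:composite}). Thus finite composite games include bandits with binary losses and switching costs, the min and max adversaries on a finite grid of values, and all finite partial monitoring games with rational losses.

Each feedback model has a known upper bound $R^*(T)=O(T^\beta)$, where
\[
\beta=\tfrac12~\text{ (counterfactual)},\qquad
\beta=\tfrac23~\text{ (bandit or full)},\qquad
\beta=1~\text{ (signal)}.
\]
The first bound follows by running the low-switching algorithm of \citet{KV} on the losses $f_t(x,\ldots,x)$. The second is due to \citet{ADT}, and the third is trivial. The symbol $\beta$ has this meaning throughout.

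\paragraph{Problems that are neither easy nor hard.}
Our main result is that every well-behaved rate below these bounds occurs. Call a function $r:\mathbb N\to[1,\infty)$ \emph{$\beta$-regular} if
\begin{itemize}
\item $r$ is nondecreasing and unbounded;
\item $r(2T)\le2^\gamma r(T)$ for some rational $\gamma<\beta$ and all large $T$;
\item given $s$, one can compute $\log r(2^s)$ up to an additive constant in time polynomial in $\log s$.
\end{itemize}
Logarithms are in base $2$. In each feedback model, every $\beta$-regular function is, up to constant factors, the minimax regret of a finite composite game with $m=1$ (Theorems~\ref{thm:main} and~\ref{thm:signal}).

This has two consequences. First, the regret exponents of finite composite games are exactly the numbers in $[0,\beta]$ that are upper limits of computable sequences of rationals (Theorem~\ref{thm:exponents}). Second, distinguishing easy games from hard games is undecidable. With signal feedback, even the existence of a strategy with sublinear regret is undecidable (Theorem~\ref{thm:undecidable}). All of these results use the freedom to choose $\Lcal$. They do not address the question of \citet{DDKPb} in its original form, where $\ell_t$ is unrestricted.

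The closest earlier work on other rates is that of \citet{Lattimore}. He showed that partial monitoring with \emph{infinitely} many outcomes attains every exponent in $[\frac12,1]$, and he found a finite game with exponent $\frac47$ under Rustichini's definition of regret. \citet{Blocki} proved computational hardness of regret minimization in bounded-memory games. Their result concerns the player's running time, whereas ours concerns the minimax rate itself.

Our tools come from the theory of probabilistic automata. We use the simulation of integer matrix products due to \citet{Turakainen}, the numerical comparison of strings that underlies classical undecidability proofs (see \citealp{Paz}), and the repetition of low-probability tests due to \citet{Freivalds} and \citet{CL}. \citet{MHC} applied such automata to planning with hidden states. Our games have neither states nor chance moves, and we simulate the latter by jointly controlled lotteries \citep{AM}. Theorem~\ref{thm:exponents} is modeled on the characterization of entropies by \citet{HM}.

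\paragraph{Organization.}
Sec.~\ref{sec:prelim} recalls what we need about switching costs and automata. Sec.~\ref{sec:main} proves the main theorem for bandit, full and counterfactual feedback, and Sec.~\ref{sec:signal} proves it for signal feedback. Sec.~\ref{sec:undecidable} derives the consequences, and Sec.~\ref{sec:conc} concludes.

\section{Switching Costs and Probabilistic Automata}\label{sec:prelim}

We write $c,C$ for positive constants that may depend on the game and may change from line to line. We write $a\asymp b$ for $a=\Theta(b)$.

\paragraph{The base game.}
The \emph{base game} has two arms and $N$ rounds. The adversary fixes loss vectors $z_1,\ldots,z_N\in\{0,1\}^2$. The player pays $z_j(i_j)$ for his arm $i_j$, plus one unit for each change of arm. When we study counterfactual feedback, he observes $z_j$, and we set $S(N)=\sqrt N$. When we study bandit or full feedback, he observes only $z_j(i_j)$, and we set $S(N)=(N/\log(2N))^{2/3}$. In both cases $S(N)/N^\beta$ is nonincreasing for $N\ge1$. Put $S(0)=0$, and let $B(N)$ be the minimax regret of the base game.

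\begin{lemma}\label{lem:base}
It holds that $B(N)=\Theta(S(N))$. Moreover, there is a strategy that is not told $N$ and has expected regret $O(S(N))$ for every $N$.
\end{lemma}

\begin{proof}
For oblivious losses in $[0,1]$ and unit switching costs, the minimax regret with two arms is $\Theta(\sqrt N)$ under full information \citep{KV,CBL} and $\Theta((N/\log N)^{2/3})$ under bandit information \citep{Gan}. Binary losses are no easier. Indeed, unbiased random rounding preserves the player's expected loss and cannot increase the expected loss of the best arm.

For the second claim, restart an optimal strategy on epochs of length $1,2,4,\ldots$, and regard the last epoch as padded with zero losses. The regret bounds and the restart costs sum to $O(S(N))$.
\end{proof}

The theorem of \citet{Gan} sharpens the lower bound $\Omega(N^{2/3}/\log N)$ of \citet{DDKPa} and the upper bound $O(N^{2/3})$ of \citet{ADT}. We need it only to avoid logarithmic factors, as explained after the proof of Theorem~\ref{thm:main}.

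\paragraph{Automata.}
An \emph{automaton} over a finite alphabet $\Sigma$ has finitely many states, an initial state $q_0$, rational transition probabilities for each letter, and a rational payoff $\pi(q)\in[-1,1]$ at each state. Its \emph{value function} $v(w)$ is the expected payoff of the state reached after reading the word $w\in\Sigma^*$.

The indicator of a regular language is a value function. So is $w\mapsto\prod_i\lambda_{w_i}$ for rationals $\lambda_\sigma\in[0,1]$, using two states. By running automata independently in parallel, we see that value functions are closed under products. They are also closed under rational linear combinations whose coefficients have total absolute value at most $1$.

A function $\varphi:\Sigma^*\to\Z$ is \emph{recognizable} if $\varphi(w)=a^\top M_{w_1}\cdots M_{w_n}b$ for some integer vectors $a,b$ and integer matrices $M_\sigma$. Letter counts and indicators of regular languages are recognizable. Direct sums and Kronecker products show that recognizable functions are closed under sums, differences and products. The next lemma is a form of the simulation of \citet{Turakainen}.

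\begin{lemma}\label{lem:tura}
If $\varphi$ is recognizable, then for every sufficiently large integer $K$ there is a positive integer $C_0$ such that $\varphi(w)/(C_0K^{|w|})$ is a value function.
\end{lemma}

\begin{proof}
We may assume that $a,b\ne0$. Let $K$ exceed the $\ell_1$ norm of every row of every $M_\sigma$. Use states $(l,\pm1)$, one pair for each matrix index $l$, and an absorbing state with payoff $0$. On letter $\sigma$, move from $(l,e)$ to $(l',e\cdot\mathrm{sign}\,M_\sigma(l,l'))$ with probability $|M_\sigma(l,l')|/K$, and to the absorbing state with the remaining probability. Give $(l,e)$ the payoff $eb_l/\|b\|_\infty$. When started at $(l,1)$, this automaton has value $(M_{w_1}\cdots M_{w_n}b)_l/(\|b\|_\infty K^n)$. Combine these functions with coefficients $a_l/\|a\|_1$.
\end{proof}

\section{Composite Losses Attain Every Regular Rate}\label{sec:main}

In this section the feedback is bandit, full or counterfactual. We first describe the idea informally.

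The base game is played only on certain rounds, which the adversary selects. Each such round entitles the player to a payment. The adversary can reduce this payment, but doing so takes time. He has a list of pairs $(\tau,p)$, and by spending about $\tau$ rounds he can bring the expected payment down to $p$. He can then fit $N\le T/\tau$ base rounds into the game and force a regret of about
\[
S(N)-Np~.
\]
The list therefore determines the rate. For instance, if $\beta=\frac23$ and $p=\tau^{-b}$, optimizing over $\tau$ and $N$ gives roughly $T^{2b/(3b+1)}$. We use an automaton to describe an infinite list with a finite table. The automaton checks computations of a Turing machine, which lets us program the list.

A composite loss cannot run an automaton, because it is deterministic and forgets the past. We therefore let the player carry the state in his action, and we fine him for reporting an incorrect transition. Each random choice of the automaton is the sum of a number chosen by the player and a number chosen by the adversary. Either side can make this sum uniform.

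\subsection{The Game}\label{sec:game}

Fix an integer $K\ge2$ and an automaton $\Acal$ over $\Sigma$ whose value function satisfies $v\ge0$. Define the \emph{duration} and the \emph{price} of a word $w\in\Sigma^*$ by
\[
\tau(w)=(|w|+1)K^{|w|}\qquad\text{and}\qquad p(w)=K^{|w|}v(w)~.
\]

Payments are made by a finite random machine, which we call the \emph{clerk}. It reads letters from $\Sigma\cup\{\$,\#\}$. Its state is either \emph{start}, or consists of a state $q$ of $\Acal$, a flag that is up or down, and a mode that is awake or asleep. It follows the first applicable rule below.
\begin{enumerate}
\item On $\#$, it pays $1$ if it is awake, and it goes to \emph{start}.
\item In \emph{start}, it ignores the letter and becomes awake, with $q=q_0$ and the flag up.
\item On a letter of $\Sigma$, it updates $q$ as $\Acal$ does. Independently, it lowers the flag with probability $1-1/K$.
\item On $\$$, it pays $\pi(q)$ if it is awake. It then falls asleep if the flag is up. Finally, it resets $q$ to $q_0$ and raises the flag.
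\end{enumerate}
There are no other payments, and in particular nothing is paid in \emph{start}. Since the probabilities are rational, we can write a transition from clerk state $q$ as $\delta(q,\sigma,\xi)$, where $\xi$ is uniform in a fixed cyclic group $\Z_D$.

Suppose that the clerk begins in \emph{start} and reads
\begin{equation}\label{eq:block}
W~=~\sigma\,w_1\$\,w_2\$\cdots w_k\$\,\#~,\qquad \sigma\ne\#,\quad w_i\in\Sigma^*~.
\end{equation}
It is awake at the beginning of $w_i$ with probability $a_i=\prod_{l<i}(1-K^{-|w_l|})$, independently of the run of $\Acal$ on $w_i$. Its expected total payment is therefore
\begin{equation}\label{eq:payment}
P(W)~=~\sum_{i=1}^k a_iv(w_i)+a_{k+1}~=~\sum_{i=1}^k(a_i-a_{i+1})\,p(w_i)+a_{k+1}~.
\end{equation}
This is a weighted average of the prices and the number $1$.

We now define a game with memory one. An outcome is either \emph{blank} or a triple $(\sigma,\xi',z)$, consisting of a letter, an element of $\Z_D$, and a vector in $\{0,1\}^2$. An action is either a \emph{plain} action $i\in\{0,1\}$ or a \emph{tracking} action $(i,q,\xi,e)$, consisting of an arm, a clerk state, an element of $\Z_D$, and a bit.

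On a blank round, every action has loss $0$. A non-blank round is \emph{fresh} if it is the first round or follows a blank. On a fresh round, the action is \emph{legal} if it is plain or its state is \emph{start}. On any other non-blank round $t$, the action is legal if $X_{t-1}$ and $X_t$ are both plain, or if both are tracking and
\[
q_t=\delta(q_{t-1},\sigma_{t-1},\xi_{t-1}+\xi'_{t-1})\qquad\text{and}\qquad e_t\ne e_{t-1}~.
\]
Round $t$ is a \emph{base round} if $\sigma_{t-1}=\$$ and $\sigma_t=\#$. The loss on a non-blank round is
\begin{equation}\label{eq:loss}
\ind{i_t\ne i_{t-1}}+\ind{\text{base round}}\,z_t(i_{t-1})+3\cdot\ind{\text{illegal}}-U_t+10\,\mathrm{code}(\sigma_t,\xi'_t)~.
\end{equation}
The first two terms are omitted on fresh rounds. We call the third term the \emph{fine}. The \emph{payment} $U_t$ is what the clerk pays in state $q_t$ on letter $\sigma_t$, and it is $0$ for a plain action. The function $\mathrm{code}$ is an injection into the positive integers. We work with this loss directly, since rescaling it changes the regret by a constant factor.

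The last term of Eq.~(\ref{eq:loss}) cancels in the regret. The other terms sum to a number in $[-1,6]$, so the loss reveals whether the round is blank, and otherwise reveals $\sigma_t$ and $\xi'_t$. On a base round it therefore also reveals $z_t(i_{t-1})$. Full feedback reveals nothing more about $z_t$, while counterfactual feedback reveals all of it.

A constant tracking action never flips its bit $e$. On each non-blank round it is either fined, or it is in \emph{start} and is paid nothing. Hence the minimum in the definition of regret is attained by a plain action.

The rest of the section shows how to choose $\Acal$ and $K$ so as to prove the following theorem.

\begin{theorem}\label{thm:main}
Fix bandit, full or counterfactual feedback, and let $r$ be $\beta$-regular. There is a finite composite game with $m=1$ such that $R^*(T)=\Theta(r(T))$. There is also such a game with two actions and a larger constant memory. Both games can be computed from $\gamma$ and the algorithm for $r$.
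\end{theorem}

\subsection{Analysis}

Split the non-blank rounds into \emph{blocks}. A block ends at each $\#$, before each blank, and at the end of the game. A block that ends in a base round has the form in Eq.~(\ref{eq:block}). Our first two lemmas state what each side can guarantee.

\begin{lemma}\label{lem:player}
The player has a strategy with the following property. If the outcome sequence has $N$ base rounds, whose blocks have lengths $L_1,\ldots,L_N$, then
\[
\E[R]~\le~C\,S(N)+1-\frac12\sum_{j=1}^N\min\{p(w):\tau(w)\le2L_j\}~.
\]
\end{lemma}

\begin{lemma}\label{lem:adversary}
Let $W$ be as in Eq.~(\ref{eq:block}), with $\sigma=\$$ and $p(w_i)\le1$ for all $i$. If $N|W|\le T$, then $R^*(T)\ge B(N)-N\,P(W)$.
\end{lemma}

The third lemma lets us program the prices. Its alphabet has a distinguished letter, and $\mu(w)$ denotes the number of occurrences of this letter in $w$.

\begin{lemma}\label{lem:machine}
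Consider a deterministic one-tape Turing machine whose input is a tuple $(I,s,n,j)$ of nonnegative integers, written in binary. For every sufficiently large $I$, there are an alphabet $\Sigma$, a function $E:\Sigma^*\to\{0,1,2,\ldots\}$ and a positive integer $C_0$ such that:
\begin{enumerate}
\item[(a)] $E(w)/(C_02^{I|w|})$ is a value function;
\item[(b)] if $E(w)=0$, then the machine accepts $(I,s,|w|,\mu(w))$ for some $s$;
\item[(c)] if the machine accepts $(I,s,n,j)$ within $\Delta$ steps, where $\Delta$ is at least the input length and $j+7\Delta^2\le n$, then $E(w)=0$ for some $w$ with $|w|=n$ and $\mu(w)=j$.
\end{enumerate}
The threshold for $I$ can be computed from the machine, and the automaton in (a) from the machine and $I$.
\end{lemma}

We prove the three lemmas in Sec.~\ref{sec:technical}, after deducing the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct the game with $m=1$. Lemma~\ref{lem:two} below converts it into a game with two actions.

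Let $r_s=r(2^s)$. Set $N_s=r_s^2$ if $\beta=\frac12$, and $N_s=r_s^{3/2}\log(2r_s)$ if $\beta=\frac23$, so that $S(N_s)\asymp r_s$. The durations and prices that we aim for are
\[
\tau_s=2^s/N_s\qquad\text{and}\qquad p_s=r_s/N_s\le1~.
\]
Fix a rational $0<\epsilon<1-\gamma/\beta$. For $u\le s$, regularity gives $r_u\le r_s\le C2^{\gamma(s-u)}r_u$, and thus $N_s\le C2^{(1-\epsilon)(s-u)}N_u$. It follows that
\begin{equation}\label{eq:scales}
\tau_u\le C2^{-\epsilon(s-u)}\tau_s\qquad\text{and}\qquad p_s\le p_u\le C2^{s-u}p_s~.
\end{equation}

\emph{Choosing the automaton.} Take a machine that accepts $(I,s,n,j)$ exactly when $I,s\ge1$ and
\[
n=\Big\lfloor\frac{\log(\tau_s/s)}{I}\Big\rfloor~,\qquad j=1+\Big\lfloor\frac{\log(1/p_s)}{I^2}\Big\rfloor~.
\]
Here each logarithm is replaced by a nonnegative integer within $O(1)$ of it, computed in time polynomial in $\log s$. Fix $I>8/\epsilon$ large enough for Lemma~\ref{lem:machine}, and set $K=2^I$. By part (a) and the closure properties of value functions, there is an automaton $\Acal$ with prices
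\begin{equation}\label{eq:price}
p(w)~=~\frac{E(w)+\ind{\mu(w)>0}\,2^{-I^2\mu(w)}}{2C_0}~.
\end{equation}
A word with $E(w)\ne0$ has price at least $1/(2C_0)$. A word with $E(w)=0$ corresponds to an accepted tuple $(I,s,n,j)$, and we say that it has \emph{scale} $s$. Since $c2^{\epsilon s}\le\tau_s\le2^s$, we have $n+1\asymp s$. Every word of scale $s$ therefore satisfies
\begin{equation}\label{eq:words}
\tau(w)\asymp\tau_s\qquad\text{and}\qquad p(w)\asymp p_s~.
\end{equation}
For large $s$ we have $n\ge\epsilon s/(2I)$ and $j\le2s/I^2\le n/2$, and the machine runs in time polynomial in $\log s$. By part (c), there is a word $w_s$ of scale $s$ for every $s$ beyond some $s_0$.

Now let $T$ be large, and choose $s$ with $2^s\le T<2^{s+1}$. Then $r(T)\asymp r_s$.

\emph{Upper bound.} Suppose that there are $N=xN_s$ base rounds, and let $C_1$ be a large constant. If $x\le C_1$, Lemma~\ref{lem:player} gives $\E[R]=O(r_s)$. Assume that $x>C_1$. At least $N/2$ of the blocks in that lemma satisfy
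\[
2L_j~\le~4T/N~\le~8\tau_s/x~.
\]
By Eqs.~(\ref{eq:scales}) and~(\ref{eq:words}), words of scale larger than $s$ have duration at least $c\tau_s$. For large $C_1$, they are excluded from the minimum for these blocks. Every other word has price at least $cp_s$. Using $S(xN_s)\le x^\beta S(N_s)$, we get
\[
\E[R]~\le~C\,S(xN_s)+1-cxN_sp_s~\le~(Cx^\beta-cx)\,r_s+1~=~O(r_s)~.
\]

\emph{Lower bound.} Build a block $W$ from $2K^{|w_u|}$ copies of $w_u$, for $u=s,s-1,\ldots,s_0$, in this order. Each of these words has price at most $1$. By Eqs.~(\ref{eq:scales}) and~(\ref{eq:words}),
\[
|W|~=~2+2\sum_{u=s_0}^s\tau(w_u)~=~O(\tau_s)~.
\]
Each group of copies multiplies the probability that the clerk is awake by at most $e^{-2}$. Since $p_s\ge c2^{-s}$, Eq.~(\ref{eq:payment}) gives
\[
P(W)~\le~\sum_{u=s_0}^s e^{-2(s-u)}p(w_u)+e^{-2(s-s_0)}~=~O(p_s)~.
\]
Let $N=\lfloor\eta N_s\rfloor$, where $\eta>0$ is a small constant. Then $N|W|\le T$, and Lemmas~\ref{lem:base} and~\ref{lem:adversary} give
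\[
R^*(T)~\ge~c\,S(N)-CNp_s~\ge~(c\eta^\beta-C\eta)\,r_s~.
\]
The constants $c,C$ do not depend on $\eta$. Since $\beta<1$, the right-hand side is $\Omega(r_s)$ for a sufficiently small $\eta$.
\end{proof}

When $\beta=\frac23$, one can replace the theorem of \citet{Gan} by the older bounds quoted in Sec.~\ref{sec:prelim}. The upper bound becomes $O(N_s^{2/3}+p_s^{-2})=O(r_s\log^2r_s)$. Taking $\eta$ to be a small multiple of $1/\log N_s$ gives the lower bound $\Omega(r_s/\log r_s)$. These weaker estimates suffice for everything in Sec.~\ref{sec:undecidable}.

We will also need the case in which the adversary can remove the payments almost for free.

\begin{lemma}\label{lem:free}
If some word has price zero, then $R^*(T)=\widetilde\Theta(T^\beta)$.
\end{lemma}

\begin{proof}
Build $W$ from $\lceil K^{|w|}\ln T\rceil$ copies of this word $w$. Then $|W|=O(\log T)$ and $P(W)\le1/T$. Lemma~\ref{lem:adversary} with $N=\lfloor T/|W|\rfloor$ gives the lower bound, and Lemma~\ref{lem:player} gives the upper bound.
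\end{proof}

\subsection{Technical Proofs}\label{sec:technical}

\begin{proof}[Proof of Lemma~\ref{lem:player}]
The player always uses a legal tracking action, which he can compute from his feedback. He draws each $\xi_t$ uniformly and independently. He takes $i_t$ to be the current arm of the strategy in Lemma~\ref{lem:base}, and he advances that strategy after each base round. Two base rounds are never adjacent, so on the $j$th base round $t$, the arm $i_{t-1}$ is the strategy's $j$th choice. The first two terms of Eq.~(\ref{eq:loss}) thus contribute at most $CS(N)+1$ to the expected regret, where the extra unit covers a switch after the last base round. He is never fined.

For a fixed outcome sequence, the sums $\xi_t+\xi'_t$ are independent and uniform. The reported states therefore form a true run of the clerk. The expected payment in every block is nonnegative, because $v\ge0$.

Consider a block of length $L$ that ends in a base round. The weight of $w_i$ in Eq.~(\ref{eq:payment}) is at most $K^{-|w_i|}=(|w_i|+1)/\tau(w_i)$. Since $\sum_i(|w_i|+1)\le L$, the words with $\tau(w_i)>2L$ have total weight at most $\frac12$. The remaining weight is placed on prices of words with duration at most $2L$, and on the number $1$. The latter is at least the price of the empty word, whose duration is $1$. Hence the expected payment is at least $\frac12\min\{p(w):\tau(w)\le2L\}$.
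\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adversary}]
The adversary plays the letters of $W$ a total of $N$ times and then plays blanks. He draws each $\xi'_t$ uniformly and independently, and he sets $z_t=0$ outside the base rounds.

Any strategy for our game induces a strategy for the base game. Simulate our game, including the variables $\xi'_t$, and on each base round $t$ play the arm $i_{t-1}$. The feedback of the base game suffices to continue the simulation. The induced strategy switches no more often than the original one. Hence there is a fixed choice of the $N$ loss vectors for which the first two terms of Eq.~(\ref{eq:loss}) contribute at least $B(N)$ to the expected regret. It remains to show that, in each block, the expected payments minus fines total at most $P(W)$.

Fix a block. Let $V_t(q)$ be the expected payment from round $t$ to the end of the block, for a clerk that is in state $q$ on round $t$. Give plain actions the artificial state $\bot$, with $V_t(\bot)=0$, and set $V\equiv0$ after the block. We claim that
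\begin{equation}\label{eq:range}
-1\le V_t(q)\le2\qquad\text{for all $t$ and $q$.}
\end{equation}
Up to and including the next $\$$ or $\#$, there is at most one payment, and it lies in $[-1,1]$. After that, the expected remaining payment is either zero or, as in Eq.~(\ref{eq:payment}), a weighted average of numbers in $[0,1]$. This proves the claim.

Let $q^*_{t+1}=\delta(q_t,\sigma_t,\xi_t+\xi'_t)$, with $q^*_{t+1}=\bot$ if $q_t=\bot$. Since $\xi'_t$ is uniform given $X_{1:t}$,
\[
\E[U_t]~=~\E\big[V_t(q_t)-V_{t+1}(q^*_{t+1})\big]~.
\]
On every round of the block but the first, either $q_t=q^*_t$ or the action is illegal. By Eq.~(\ref{eq:range}),
\[
V_t(q_t)-3\cdot\ind{\text{illegal}}~\le~V_t(q^*_t)~.
\]
On the first round, a legal action has state \emph{start} or $\bot$, so the left-hand side is at most $\max\{P(W),0,-1\}=P(W)$. Summing over the block, the terms telescope and give the required bound.
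\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:machine}]
Consider a deterministic finite-state transducer that appends a possibly empty string of digits to its output on each input letter. The number represented by its output is a recognizable function of the input. To see this, keep two coordinates for each state: the indicator of that state, and the indicator multiplied by the current number. Each letter updates these coordinates by an integer linear map.

Write a configuration of the machine as a finite initial portion of its one-way infinite tape, with the state marked on the scanned cell. Call a word \emph{well formed} if it has the shape
\[
c_1\,;\,c_2\,;\cdots;\,c_{k-1}\,;\,!\,c_k\,;\ \circ\cdots\circ\ \bullet\cdots\bullet~,
\]
where each $c_i$ is a configuration, $c_1$ is an initial configuration holding four binary numbers, and $c_k$ is accepting. The well-formed words are a regular language. The distinguished letter is $\circ$.

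The next content of a tape cell is determined by that cell and its two neighbors. So there is a transducer that outputs the successors of $c_1,\ldots,c_{k-1}$, each followed by a separator. It outputs an error symbol if a successor does not exist on the written portion of the tape. A second transducer outputs $c_2;\cdots;c_k;$. Encode all output symbols by distinct nonzero digits, and let $A_1(w)$ and $A_2(w)$ be the two resulting numbers. A well-formed word records an accepting computation if and only if $A_1(w)=A_2(w)$.

Three more transducers read the inputs $I$, $n$ and $j$ from $c_1$. Call the resulting recognizable functions $\hat I$, $\hat n$ and $\hat\jmath$, and define
\[
E(w)=\ind{w\text{ is not well formed}}+(A_1-A_2)^2+(\hat n-|w|)^2+(\hat\jmath-\mu(w))^2+(\hat I-I)^2~.
\]
Part (b) is immediate. For part (c), the computation can be recorded with at most $(\Delta+1)(\Delta+2)+1\le7\Delta^2$ letters. Append $j$ copies of $\circ$, and pad with $\bullet$ to length $n$.

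For part (a), write $E=E'-2I\hat I+I^2$. The recognizable functions $E'$, $\hat I$ and $1$ do not depend on the parameter $I$. For large $I$, Lemma~\ref{lem:tura} applies to all three with $K=2^I$, and a linear combination gives (a). Every step of the construction is effective.
\end{proof}

\subsection{Two Arms Suffice}

The player can spell out each action as a string of bits, which trades actions for memory.

\begin{lemma}\label{lem:two}
From a game $G$ of Sec.~\ref{sec:game}, one can compute an integer $F$ and a finite composite game $G'$ with two actions such that, before rescaling,
\[
R^*_G(\lfloor T/F\rfloor)~\le~R^*_{G'}(T)~\le~R^*_G(T)
\]
under both bandit and counterfactual feedback. In $G'$, full feedback is equivalent to bandit feedback.
\end{lemma}

\begin{proof}
Choose $F$ and a map from $\{0,1\}^{F-2}$ onto the actions of $G$ that sends the two constant strings to the two plain actions. An outcome of $G'$ consists of an outcome of $G$ and a \emph{phase} in $\{1,\ldots,F\}$. A \emph{frame} is a run of $F$ consecutive rounds with phases $1,\ldots,F$. The action of a frame is spelled by the player's bits in phases $2,\ldots,F-1$. Its outcome is the outcome of $G$ given in phase $F$.

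On the last round of a frame, charge the loss of $G$ for this action and outcome. The previous action and outcome are those of the immediately preceding frame. If no frame ends immediately before this one begins, treat the previous outcome as blank. On all rounds, also charge a large constant multiple of the phase, which reveals the phase and cancels in the regret. This game has memory $2F-1$. Its loss never depends on the current bit, so full feedback is equivalent to bandit feedback. Its constant actions correspond to the plain actions of $G$.

For the first inequality, the adversary plays $\lfloor T/F\rfloor$ consecutive frames. Any strategy for $G'$ then induces a strategy for $G$ with the same regret.

For the second, the player simulates $G$. Whenever he sees phase $1$, he begins a round of $G$ and starts spelling its action. If the frame is not completed, he declares that round blank. He also inserts a blank round after each frame that is not immediately followed by phase $1$. The simulated outcome sequence does not depend on his actions. It has at most one round for each occurrence of phase $1$ or phase $F$, so it can be padded with blanks to length $T$. The regret in the two games is the same.
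\end{proof}

\section{Signal Feedback Attains the Remaining Rates}\label{sec:signal}

The construction above cannot exceed $T^{2/3}$. With signal feedback we use a different one, in which the player pays fees until he uncovers a hidden bit.

\begin{theorem}\label{thm:signal}
For every $1$-regular $r$, there is a finite composite game with signal feedback and $m=1$ such that $R^*(T)=\Theta(r(T))$.
\end{theorem}

Fix an integer $K\ge2$ and an automaton $\Acal$, whose value function $v$ may now take either sign. Add a letter $\#$ that resets $\Acal$ to $q_0$. An outcome is a tuple $(\sigma,\xi',z,b,d)$, where $z$ and $b$ are bits, $d\in\{1,\ldots,K\}$, and $b=0$ whenever $\sigma=\#$. There are no blanks. We set $z_0=z_1$ and $b_0=0$.

An action is either a plain action $i\in\{0,1\}$ or a tracking action $(q,\xi,e,\hat d)$, where $\hat d$ is a guess of $d$. Legality is defined as in Sec.~\ref{sec:game}, with $\Acal$ in place of the clerk and $q_0$ in place of \emph{start}. The loss is
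\[
3\cdot\ind{\text{illegal}}+
\begin{cases}
\ind{i_t\ne z_{t-1}}&\text{for a plain action,}\\
\ind{\sigma_t=\#}\,\pi(q_t)&\text{for a tracking action.}
\end{cases}
\]
The signal always contains $\sigma_t$, $\xi'_t$ and $z_t\oplus z_{t-1}$. If $\sigma_t\ne\#$ and the player guesses $d_t$ correctly, it also contains $b_t\oplus b_{t-1}$. If $\sigma_t=\#$, it also contains $b_{t-1}\oplus z_t$.

Say that a block $w\#$ \emph{opens} if the player guesses correctly on all $|w|$ of its letters. He can then add up the signals to learn $z_t$, and from that point on he always knows $z_{t-1}$ before round $t$.

\begin{lemma}\label{lem:signal}
Let $M_T=\sup_w\,\max\{v(w),0\}\cdot\min\{T/(|w|+1),K^{|w|}\}$. Then
\[
(M_T-1)/4~\le~R^*(T)~\le~2M_T+4~.
\]
\end{lemma}

\begin{proof}
For the upper bound, the player uses legal tracking actions, with independent uniform $\xi_t$ and $\hat d_t$, until a block opens. He then pays one fine and plays the plain action $z_{t-1}$ on every later round. Let the completed blocks be $w_1\#,w_2\#,\ldots$, and let $a_j$ be the probability that no block opens before the $j$th. Every constant action has total loss at least $-1$, so
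\[
\E[R]~\le~4+\sum_ja_jv(w_j)~\le~4+M_T\sum_ja_j\Big(\frac{|w_j|+1}{T}+K^{-|w_j|}\Big)~\le~4+2M_T~.
\]
The last step uses the fact that $a_jK^{-|w_j|}$ is the probability that block $j$ is the first to open.

For the lower bound, fix $w$ with $v(w)\ge0$, and let $N=\min\{\lfloor T/(|w|+1)\rfloor,K^{|w|}\}$. The adversary plays $N$ copies of $w\#$, followed by letters of $\Sigma$. He sets $z_t\equiv\chi$ for a uniform bit $\chi$, and he draws the other free components uniformly and independently. The plain action $\chi$ has loss zero, and all losses after the $N$ blocks are nonnegative. (Playing no blocks at all shows that $R^*(T)\ge0$.)

Within a block, the increments $b_t\oplus b_{t-1}$ on the letters of $w$ are independent uniform bits. The signal on $\#$ contains their sum plus $\chi$. If one increment is unobserved, this bit is uniform and independent of $\chi$ and of all earlier observations. Thus $\chi$ remains uniform given the player's history until a block opens. Each block opens with probability at most $K^{-|w|}$.

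Condition on the history before a block and on the first action in the block. If the block contains an illegal action, its total loss is at least $2$. There are two cases.
\begin{itemize}
\item The first action is tracking. Let $\tilde q$ be the state that $\Acal$ reaches on $w$ when driven by the sums $\xi_t+\xi'_t$, where $\xi_t=0$ for plain actions. The loss of the block is at least $\pi(\tilde q)$. The sums are independent and uniform, so the expected loss is at least $v(w)$.
\item The first action is a plain action $i$. The loss of the block is at least $\ind{i\ne\chi}$. This has expectation $\frac12$ if no block has opened.
\end{itemize}
The expected loss of a block is therefore always nonnegative, and it is at least $v(w)/2$ if no earlier block has opened. Hence
\[
R^*(T)~\ge~\frac{v(w)}2\sum_{j=1}^N\big(1-(j-1)K^{-|w|}\big)~\ge~\frac{Nv(w)}4~.
\]
Taking the supremum over $w$ completes the proof.
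\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signal}]
Let $r_s=r(2^s)$. Take a machine that accepts $(I,s,n,j)$ exactly when $I,s\ge1$ and
\[
n=\Big\lfloor\frac{s-\log s}{I^2}\Big\rfloor~,\qquad j=\Big\lfloor\frac{s-\log s-\log r_s-In}{I^3}\Big\rfloor~,
\]
with the logarithms approximated as before. Fix $I>\max\{3,1/(1-\gamma)\}$ large enough for Lemma~\ref{lem:machine}. For large $s$ we have $0\le j\le n/2$, so $E$ has a zero of every large scale $s$. Set $K=2^{I^2}$ and choose $\Acal$ with
\[
v(w)~=~\frac{2^{-I^3\mu(w)}-E(w)}{2C_02^{I|w|}}~.
\]
If $E(w)\ne0$, then $v(w)\le0$. A zero of scale $s$ has $|w|+1\asymp s$, $K^{|w|}\asymp2^s/s$ and $v(w)\asymp sr_s/2^s$. By regularity, for large $T$,
\[
M_T~\asymp~\sup_s\,r_s\min\{T/2^s,1\}~\asymp~r(T)~.
\]
The theorem now follows from Lemma~\ref{lem:signal}.
\end{proof}

\section{Hardness is Undecidable}\label{sec:undecidable}

Define the \emph{exponent} of a game as $\limsup_{T\to\infty}\log\max\{1,R^*(T)\}/\log T$. For finite partial monitoring games without memory, it is $0$, $\frac12$, $\frac23$ or $1$. We first determine its possible values for finite composite games.

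\begin{theorem}\label{thm:exponents}
Fix any of the four feedback models. A real number $\alpha$ is the exponent of a finite composite game if and only if $\alpha\in[0,\beta]$ and $\alpha$ is the upper limit of a computable sequence of rationals. Likewise, some finite composite game has $\max\{1,R^*(T)\}=T^{\alpha+o(1)}$ if and only if $\alpha\in[0,\beta]$ and $\alpha$ is the limit of such a sequence. In both statements, $m=1$ suffices.
\end{theorem}

\begin{proof}
For each $T$ there are finitely many deterministic strategies and finitely many outcome sequences. So $R^*(T)$ is the value of a rational matrix game, and it is computable by linear programming. Approximating $\log\max\{1,R^*(T)\}/\log T$ to within $1/T$ gives the required sequence. The bound $\alpha\le\beta$ was recalled in the introduction.

For the converse, a constant loss gives $\alpha=0$. Lemma~\ref{lem:free} with $v\equiv0$ gives $\alpha=\beta$ when $\beta<1$. Guessing a bit with no feedback gives $\alpha=1$.

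Now let $\alpha=\limsup_k\alpha_k\in(0,\beta)$. Choose a rational $\gamma\in(\alpha,\beta)$ and clip each $\alpha_k$ to $[0,\gamma]$. Replace the $k$th term by the last term that the algorithm for the sequence prints within $k$ steps, or by $0$ if there is none. This only repeats terms, and it makes $\alpha_k$ computable in time polynomial in $k$.

Let $\rho$ be the continuous function that vanishes on $[0,2]$ and has slope $\alpha_k$ on the interval $[2^{k^2},2^{(k+1)^2}]$, for each $k\ge1$. Then
\begin{equation}\label{eq:rho}
r(T)~=~2^{\rho(\log T)}
\end{equation}
is $\beta$-regular. The ratio $\rho(s)/s$ is monotone on each interval and equals $\alpha_k+O(4^{-k})$ at the right end of the $k$th. Its upper limit is therefore $\alpha$, and it converges if $\alpha_k$ does. Apply Theorem~\ref{thm:main} or Theorem~\ref{thm:signal}.
\end{proof}

One might still hope for a test that works on those games that are easy or hard. The next theorem rules this out. Its second part also rules out any system of finite, algorithmically checkable certificates for being easy, or for failing to be easy.

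\begin{theorem}\label{thm:undecidable}
Consider finite composite games with $m=1$.
\begin{enumerate}
\item[(a)] With bandit or full feedback, no algorithm can decide whether a game is easy or hard, given that it is one of the two.
\item[(b)] With bandit or full feedback, neither the set of easy games nor its complement is recursively enumerable.
\item[(c)] With signal feedback, no algorithm can distinguish games with $R^*(T)\le1$ for all $T$ from games with $R^*(T)=\Theta(T)$.
\end{enumerate}
Parts (a) and (b) also hold for games with two actions and arbitrary finite memory.
\end{theorem}

\begin{proof}
(a) Let $H$ be a Turing machine with no input. Take the machine from the proof of Theorem~\ref{thm:main} for $r(T)=\sqrt T$, which accepts only tuples with $j\ge1$. Modify it so that, when $j=0$, it simulates $H$ and accepts if $H$ halts. Build the game with the prices in Eq.~(\ref{eq:price}).

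If $H$ does not halt, the proof of Theorem~\ref{thm:main} applies unchanged, and the game is easy. If $H$ halts, the tuple $(I,0,n,0)$ is accepted in time polynomial in $\log n$. For large $n$, Lemma~\ref{lem:machine}(c) gives a word with $E(w)=\mu(w)=0$. This word has price zero, so the game is hard by Lemma~\ref{lem:free}. An algorithm for (a) would thus solve the halting problem.

(b) Given a program that enumerates a set, let $\alpha_k=0.6$ if it prints a new element on step $k$, and let $\alpha_k=0.5$ otherwise. Define $r$ by Eq.~(\ref{eq:rho}), and compute the game of Theorem~\ref{thm:main} with $\gamma=0.6$. If the set is finite, then $r(T)=\Theta(\sqrt T)$ and the game is easy. Otherwise its exponent is $0.6$. Finiteness of a recursively enumerable set is a $\Sigma^0_2$-complete property \citep{Soare}, so neither this property nor its negation is recursively enumerable.

(c) Apply Lemma~\ref{lem:machine} to a machine that ignores its input and accepts if $H$ halts. Take the game of Sec.~\ref{sec:signal} with $v(w)=(1-E(w))/(2C_02^{I|w|})$, and remove $b_{t-1}\oplus z_t$ from the signal. If $H$ does not halt, then $v\le0$, and legal tracking with uniform $\xi_t$ has expected regret at most $1$. If $H$ halts, some word has $v(w)>0$. The adversary repeats $w\#$ throughout the game, as in the proof of Lemma~\ref{lem:signal}. The signals now carry no information about $\chi$, so every block costs at least $v(w)/2$ in expectation, and the regret is linear.

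The statement about two actions follows from Lemma~\ref{lem:two}.
\end{proof}

\section{Conclusion}\label{sec:conc}

\citet{DDKPb} proposed composite losses as a source of new hard problems. We showed that, once the adversary's options are part of the game, this family contains every regular rate below the known upper bounds. One round of memory turns the four rates of finite partial monitoring into a dense set of exponents, and it turns a decidable classification into an undecidable one. An effective classification for adversaries with memory must therefore assume more than finiteness.

Our games are finite and independent of $T$, but they are large and specially designed. They also use the fact that a varying action sequence can do better than every constant one. We do not know whether undecidability persists without this feature, or when the combining function is fixed to be the minimum and only $\Lcal$ varies. Finally, our theorems do not determine which rates of the form $T^{\beta-o(1)}$ occur.

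\end{document}
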